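# Minimizing a Locally Lipschitz Convex Function over Common Fixed Points in Complete CAT(0) Spaces: An Exact Criterion and the Role of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phuengrattana, Onjai-uea and Cholamjiak proved a strong convergence theorem for a modified proximal point algorithm in complete CAT(0) spaces. It assumes that some minimizer of the convex function $f$ is a common fixed point of a given sequence of nonexpansive mappings. For locally Lipschitz $f$, and under their hypotheses on the mappings, we determine when it is enough that $f$ attains its minimum on the common fixed point set. In every complete CAT(0) space, a convergent method that consults finitely many mappings per step exists if and only if $f$ has a well-posedness property that we call stability. In locally compact spaces and in Hilbert spaces, their algorithm with suitable vanishing proximal parameters succeeds whenever any method does. In complete CAT($\kappa$) spaces with $\kappa<0$, locally compact or not, it succeeds for every locally Lipschitz convex $f$, whereas a Hölder continuous $f$ can defeat all methods. On a Hadamard manifold, it succeeds for every locally Lipschitz convex $f$ if and only if no geodesic segment carries a nonzero normal parallel Jacobi field.

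**Mathematics Subject Classification.** 47H09, 47H10, 53C23, 65K10, 90C25.

**Keywords.** Constrained convex minimization, Proximal point algorithm, Nonexpansive mappings, Lower bounds, CAT(0) spaces, Jacobi fields.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. The proximal point algorithm looks for a minimizer of $f$ by iterating the resolvents
$$J_\lambda x=\operatorname*{argmin}_{y\in C}\Big[f(y)+\frac1{2\lambda}d(y,x)^2\Big],\qquad \lambda>0 .$$
It is due to Martinet [14] and Rockafellar [18] in Hilbert spaces and to Bačák [4] in CAT(0) spaces. Suparatulatorn et al. [20] combined it with Halpern's iteration for one nonexpansive mapping. In 2018, Phuengrattana, Onjai-uea and Cholamjiak [16] treated a sequence of nonexpansive mappings $T_n:C\to C$. Given $u,x_1\in C$, their algorithm is
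$$\begin{cases}y_n=J_{\lambda_n}x_n,\\ z_n=\alpha_nu\oplus(1-\alpha_n)T_ny_n,\\ x_{n+1}=\beta_nz_n\oplus(1-\beta_n)T_nz_n .\end{cases}\tag{1.1}$$
They assume that $\{T_n\}$ satisfies the AKTT condition and that its limit has the fixed point set $F=\bigcap_nF(T_n)$. For suitable parameters with $\inf_n\lambda_n>0$, they prove strong convergence provided that
$$\Omega=F\cap\operatorname{argmin}_Cf\ne\emptyset .$$

This hypothesis says that the constraint $x\in F$ does not raise the minimum of $f$. The natural hypothesis for constrained minimization is only that
$$S=\operatorname{argmin}_Ff\neq\emptyset .\tag{1.2}$$
The parameters must then change. For $C=\mathbb R$, $f(x)=x$, $T_nx=x/2$, $\beta_n=1$ and $\lambda_n=\lambda$, the iterates tend to $-\lambda$, although $S=\{0\}$.

In linear spaces, (1.2) is known as hierarchical or simple bilevel minimization. Yamada [21] obtained strong convergence for smooth, strongly convex $f$. Cabot [9] and Solodov [19] gave the objective a slowly vanishing weight and showed, in finite dimensions, that the iterates approach the solution set when it is bounded. Convergence to a single point is usually derived from uniqueness, or from a condition that ties the parameters to the constraint, as in [3]. On the negative side, Zhang et al. [22] showed that zero-respecting first-order methods cannot approximate the optimal value in a number of steps fixed in advance. Neumann [15] showed that rates of convergence of Halpern-type iterations are not computable in general. Neither result excludes a convergent method. This leads to the following question.

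**Question.** For which spaces and functions can $\Omega\ne\emptyset$ be weakened to (1.2), either for (1.1) or for any method at all?

We answer it for locally Lipschitz convex $f$. A method may know $f$ completely and may use randomness, but each iterate may depend on only finitely many of the $T_n$.

1. In every complete CAT(0) space, a successful method exists if and only if $f$ is stable in the sense of Definition 2.4 (Theorem 3.1).
2. If $C$ is locally compact or lies in a Hilbert space, then (1.1), with one fixed choice of parameters, is successful whenever any method is (Theorem 3.3).
3. If $X$ is CAT($\kappa$) with $\kappa<0$, then (1.1) with these parameters is successful for every locally Lipschitz convex $f$. No compactness, strict convexity or error bound is assumed (Theorem 3.4).
4. On a Hadamard manifold, the same holds if and only if no geodesic segment carries a nonzero normal parallel Jacobi field. Otherwise some Lipschitz convex $f$ defeats every method (Theorem 3.5).

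For such functions, the extension is therefore possible in the infinite-dimensional Hilbert ball. It is impossible on a surface whose curvature is negative everywhere except along one segment. In the last section we give these examples, show that Lipschitz continuity in item 3 cannot be relaxed to any Hölder exponent below one, and treat linear inverse problems.

## 2. Preliminaries and Useful Lemmas

Throughout, $X$, $C$ and $f$ are as in the first sentence of the introduction. We write $tx\oplus(1-t)y$ for the point of the segment $[x,y]$ at distance $t\,d(x,y)$ from $y$. Balls $B(p,r)$ and neighborhoods $N_r(K)=\{x:d(x,K)\le r\}$ are closed and are taken in $C$. The metric is jointly convex, and
$$d(z,tx\oplus(1-t)y)^2\le t\,d(z,x)^2+(1-t)d(z,y)^2-t(1-t)d(x,y)^2 .\tag{2.1}$$
A bounded sequence *Δ-converges* to $q$ if, for each of its subsequences $\{y_n\}$, the point $q$ minimizes $\limsup_nd(\cdot,y_n)$. In a Hilbert space this is weak convergence. If $C$ is locally compact, it is ordinary convergence.

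The next two lemmas are standard; see [5, 7].

**Lemma 2.1.**

(i) *If $K\subset C$ is nonempty, closed and convex, then $d(\cdot,K)$ is convex, the projection $P_K$ is nonexpansive, and $d(P_Kx,q)^2\le d(x,q)^2-d(x,K)^2$ for $q\in K$.*

(ii) *A decreasing sequence of nonempty bounded closed convex sets has nonempty intersection. The function $f$ attains its infimum on each such set, and so is bounded below on bounded sets.*

(iii) *Every bounded sequence has a Δ-convergent subsequence. Closed convex sets contain the Δ-limits of their sequences.*

(iv) *If $\{y_n\}$ Δ-converges to $q$, then $f(q)\le\liminf_nf(y_n)$, and for all $x$,*
$$d(x,q)^2+\limsup_nd(y_n,q)^2\le\limsup_nd(y_n,x)^2 .$$

(v) *If $T:C\to C$ is nonexpansive, then its fixed point set $F(T)$ is closed and convex. It contains the Δ-limit of every Δ-convergent sequence with $d(y_n,Ty_n)\to0$.*

**Lemma 2.2.** *The resolvent $J_\lambda$ is nonexpansive. If $f(p)<\infty$, then $J_\lambda p\to p$ as $\lambda\to0$, and*
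$$d(J_\lambda x,p)^2\le d(x,p)^2-d(x,J_\lambda x)^2-2\lambda\big(f(J_\lambda x)-f(p)\big).$$

A family $\mathcal T=\{T_n\}$ satisfies the *AKTT condition* [2] if $\sum_n\sup_{x\in B}d(T_{n+1}x,T_nx)<\infty$ for every bounded $B\subset C$. The $T_n$ then converge to a mapping $T$, uniformly on bounded sets.

**Definition 2.3.** A family $\mathcal T$ of nonexpansive self-mappings of $C$ is *admissible* if it satisfies the AKTT condition, $F(T)=F:=\bigcap_nF(T_n)$, and $f$ attains a finite minimum on $F$. We put $S=\operatorname{argmin}_Ff$.

A *method* for $(C,f)$ assigns to each admissible $\mathcal T$ random points $x_k(\mathcal T)\in C$ and random integers $\mu_k(\mathcal T)$, $k\in\mathbb N$, on one fixed probability space. At each sample point we require $x_k(\mathcal T')=x_k(\mathcal T)$ whenever $\mathcal T'$ and $\mathcal T$ have the same first $\mu_k(\mathcal T)$ members.

The method is *successful* if, for every admissible family, $\{x_k\}$ converges to a point of $S$ on an event of probability at least $3/4$.

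Deterministic methods, such as (1.1), correspond to a one-point probability space.

**Definition 2.4.** Call a point $p$ *nonminimal* if $\inf_Cf<f(p)<\infty$.

(i) A *flat segment* of $f$ is a nondegenerate segment of nonminimal points on which $f$ is constant.

(ii) $f$ has the *Kadec property* if $y_n\to p$ whenever $\{y_n\}$ Δ-converges to a nonminimal point $p$ and $f(y_n)\to f(p)$.

(iii) $f$ is *stable* if the following holds. Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $C$, and let $p$ be a nonminimal point that minimizes $f$ on $\bigcap_nK_n$. Then every sequence $w_n\in K_n$ with $\limsup_nf(w_n)\le f(p)$ converges to $p$.

These notions are modeled on the conditions of Fan and Glicksberg [11] for norms and on the theory of well-posed problems [10].

**Lemma 2.5.** *A convex $L$-Lipschitz function $\varphi$ on a nonempty convex set $B\subset C$ has a convex $L$-Lipschitz extension to $C$.*

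*Proof.* Take $x\mapsto\inf_{z\in B}[\varphi(z)+L\,d(x,z)]$. This is the usual Lipschitz extension, and it is convex because $d$ is jointly convex. □

The next lemma is a form of the convexity of $\sinh d(\cdot,\sigma)$ in CAT($-1$) spaces; compare [1]. We derive it from Reshetnyak's majorization theorem [17]: for a closed rectifiable curve in a CAT($-1$) space, there is a nonexpansive map from a convex region of $\mathbb H^2$ into the space that takes the boundary onto the curve and preserves arc length there.

**Lemma 2.6.** *Let $\sigma$ be a segment in a CAT($-1$) space. Suppose that $x,y$ are within distance $r$ of $\sigma$ and that $\ell=d(x,y)\ge4r$. Then the midpoint $m$ of $[x,y]$ satisfies*
$$\sinh d(m,\sigma)\le\frac{\sinh r}{\cosh(\ell/2)} .$$

*Proof.* We may assume $r>0$. Let $x',y'$ be the projections of $x,y$ onto $\sigma$, and majorize the quadrilateral $xyy'x'$. Since its sides are geodesics, the region is a quadrilateral $\bar x\bar y\bar y'\bar x'$ with the same side lengths. Let $\Lambda$ be the line through $\bar x'$ and $\bar y'$.

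In the hyperboloid model, the midpoint of $[\bar x,\bar y]$ is $\bar m=(\bar x+\bar y)/(2\cosh(\ell/2))$, and the hyperbolic sine of the signed distance to $\Lambda$ is a linear form. Hence $\sinh d(\bar m,\Lambda)\le\sinh r/\cosh(\ell/2)$.

By joint convexity, $\bar m$ is within $r$ of the midpoint of $[\bar x',\bar y']$, and so is its projection onto $\Lambda$. That side has length at least $\ell-2r\ge2r$, so it contains the projection. Applying the majorizing map gives the claim. □

The lower bounds rest on the following two lemmas. The first uses a diagonal argument of the kind familiar from identification in the limit [12], together with Bruck's device of averaging nonexpansive mappings [8].

**Lemma 2.7.** *Let $D_1\supset D_2\supset\cdots$ be nonempty bounded closed convex subsets of $C$ on which $f$ is finite, and put $S_j=\operatorname{argmin}_{D_j}f$. Suppose that $\operatorname{dist}(S_j,S_{j+1})\ge\rho>0$ for all $j$. Then no method is successful. Given any numbers $\varepsilon_n>0$, this remains true if success is required only for the admissible families with*
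$$\sup_{x\in C}d(T_nx,Tx)\le\varepsilon_n,\qquad\forall n\in\mathbb N.\tag{2.2}$$

*Proof.* For numbers $t_j\in(0,2^{-j}]$, to be chosen below, define
$$R_1=P_{D_1},\qquad R_{j+1}x=t_jP_{D_{j+1}}x\oplus(1-t_j)R_jx .$$
Each $R_j$ is nonexpansive, maps $C$ into $D_1$ and fixes $D_j$ pointwise. Moreover, $d(R_{j+1}x,R_jx)\le t_j\operatorname{diam}D_1$. So $\{R_j\}$ converges uniformly to a nonexpansive mapping $R$.

Fix $q\in D=\bigcap_jD_j$. Put $t_0=1$ and $c_i=t_{i-1}\prod_{l\ge i}(1-t_l)>0$. Lemma 2.1(i) and repeated use of (2.1) give
$$d(R_jx,q)^2\le d(x,q)^2-c_i\,d(x,D_i)^2\qquad(i\le j).$$
Therefore $F(R_j)=D_j$ and $F(R)=D$.

Suppose that some method succeeds for all admissible families satisfying (2.2). Put $n_0=k_0=0$. At stage $j$, the mappings $R_1,\dots,R_j$ and the integers $n_1<\dots<n_{j-1}$ have been fixed. Let $\mathcal T^j$ be the family with $T_n=R_i$ for $n_{i-1}<n\le n_i$, $i<j$, and with $T_n=R_j$ for $n>n_{j-1}$. It is admissible with solution set $S_j$, and it satisfies (2.2) by the choices (2.3) made at earlier stages.

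We can thus choose $k_j>k_{j-1}$, and then $n_j>n_{j-1}$, so that the event
$$E_j=\big\{d(x_{k_j}(\mathcal T^j),S_j)\le\rho/3,\ \ \mu_{k_j}(\mathcal T^j)\le n_j\big\}$$
has probability at least $0.7$. We end the stage by choosing $t_j$ with
$$t_j\operatorname{diam}D_1\le2^{-j}\min_{n\le n_j}\varepsilon_n.\tag{2.3}$$

Now let $\mathcal T$ be given by $T_n=R_j$ for $n_{j-1}<n\le n_j$, $j\in\mathbb N$. It is admissible, with $F=D$, and satisfies (2.2). Its first $n_j$ members are those of $\mathcal T^j$, so $x_{k_j}(\mathcal T)=x_{k_j}(\mathcal T^j)$ on $E_j$. On $E_j\cap E_{j+1}$ we obtain
$$d\big(x_{k_j}(\mathcal T),x_{k_{j+1}}(\mathcal T)\big)\ge\rho/3 .$$
Each of these intersections has probability at least $0.4$. Hence infinitely many of them occur with probability at least $0.4$, and in that case $\{x_k(\mathcal T)\}$ is not Cauchy. This contradicts success. □

**Lemma 2.8.** *If $f:C\to\mathbb R$ is convex, locally Lipschitz and not stable, then there are sets $D_j$ as in Lemma 2.7.*

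*Proof.* Let $K_n$, $p$ and $w_n$ violate stability, and normalize $f(p)=0$. After passing to a subsequence, there is $\delta>0$ such that $d(w_n,p)\ge\delta$ for all $n$ and $f$ is $L$-Lipschitz on $B(p,2\delta)$. Replace $K_n$ by $K_n\cap B(p,\delta)$, and replace $w_n$ by the point of $[p,w_n]$ at distance $\delta$ from $p$. By convexity, we still have $\limsup_nf(w_n)\le0$.

For $0\le r\le\delta$, put
$$g_n(r)=-\min_{N_r(K_n)}f .$$
These functions are nonnegative, concave in $r$ and nonincreasing in $n$. Let $g$ be their limit. We have $g(0)=0$: otherwise the sets $K_n\cap\{f\le-g(0)\}$ would have a common point by Lemma 2.1(ii), contrary to the minimality of $p$ on $\bigcap_nK_n$. From $g_n(r)\le g_n(0)+Lr$ we get $g(r)\le Lr$. Since $p$ is nonminimal, $g(r)\ge-\min_{B(p,r)}f>0$ for $r>0$. Thus
$$a=\sup_{0<r\le\delta}\frac{g(r)}r\in(0,L].$$
Fix $r_0\in(0,\delta]$ with $g(r_0)>\frac{31}{32}ar_0$.

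Let $0<\theta\le1/24$, $r=\theta r_0$ and $w\in\{p,w_n\}$. Consider the closed convex set
$$D(\theta,n,w)=\Big\{x\in C:\ \frac{d(x,K_n)}r+\frac{d(x,w)}{4\delta}\le\frac{33}{32}\Big\}.$$
It is a thin neighborhood of $K_n$ that is thickest near $w$. Since $d(x,w)\le3\delta$ on $N_\delta(K_n)$,
$$N_{r/4}(K_n)\subset D(\theta,n,w)\subset N_{2r}(K_n).\tag{2.4}$$

We claim that, for fixed $\theta$ and large $n$, all minimizers of $f$ on $D(\theta,n,w)$ lie in $B(w,\delta/4)$. Let $v_n$ minimize $f$ on $N_{r_0}(K_n)$, and put $x'=\theta v_n\oplus(1-\theta)w$. Then $d(x',K_n)\le r$ and $d(x',w)\le3\theta\delta\le\delta/8$, so $x'\in D(\theta,n,w)$. Also
$$-f(x')\ge\theta g(r_0)-\max\{f(w_n),0\},$$
and the right side tends to $\theta g(r_0)>\frac{31}{32}ar$.

On the other hand, if $x\in D(\theta,n,w)$ and $d(x,w)\ge\delta/4$, then $d(x,K_n)\le\frac{31}{32}r$. Hence
$$-f(x)\le g_n\big(\tfrac{31}{32}r\big),$$
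and the right side tends to $g(\frac{31}{32}r)\le\frac{31}{32}ar$. This proves the claim.

Take $\theta_j=24^{-j}$ and increasing integers $n_j$ large enough for the claim. Put $D_j=D(\theta_j,n_j,p)$ for even $j$ and $D_j=D(\theta_j,n_j,w_{n_j})$ for odd $j$. By (2.4), these sets are bounded and decreasing. By the claim, $\operatorname{dist}(S_j,S_{j+1})\ge\delta/2$. □

## 3. Main Results

We begin with the criterion that is valid in all complete CAT(0) spaces.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space, and let $f:C\to\mathbb R$ be convex and locally Lipschitz. A successful method exists if and only if $f$ is stable, and it can then be taken deterministic. If $f$ is not stable, every method fails even under any prescribed bound (2.2).*

*Proof.* If $f$ is not stable, apply Lemmas 2.8 and 2.7.

Suppose that $f$ is stable, and fix $u\in C$. For an admissible family, put $F_n=\bigcap_{k\le n}F(T_k)$, and let $x_n$ be the minimizer of $f+\frac1nd(\cdot,u)^2$ on $F_n$. This defines a deterministic method. With $p=P_Su$ we have
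$$f(x_n)+\tfrac1nd(x_n,u)^2\le f(p)+\tfrac1nd(p,u)^2.\tag{3.1}$$
If $p$ is nonminimal, stability gives $x_n\to p$.

Otherwise (3.1) gives $d(x_n,u)\le d(p,u)$ and $f(x_n)\to f(p)$. Consider any subsequence that Δ-converges, say to $q$. Then $q\in S$ by Lemma 2.1(iii) and (iv), and along this subsequence
$$d(u,q)^2+\limsup d(x_n,q)^2\le d(u,p)^2 .$$
So $q=p$ and the subsequence converges strongly. Hence $x_n\to p$. □

The method just used is an idealized one, because it minimizes exactly over $F_n$. We now turn to (1.1). From here on, its parameters satisfy:

(A1) $0<\alpha_n<1$ and $\sum_n\alpha_n=\infty$;

(A2) $b\le\beta_n\le1-b$ for some $b>0$;

(A3) $\lambda_n>0$, $\lambda_n\to0$ and $\alpha_n/\lambda_n\to0$.

One may take $\alpha_n=1/(n+1)$, $\beta_n=1/2$ and $\lambda_n=n^{-1/2}$ for every problem.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space, and let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous. Suppose that $f$ has no flat segment and has the Kadec property. Then, for every admissible family, the sequence (1.1) with (A1)–(A3) converges strongly to $P_Su$.*

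*Proof.* Put $p=P_Su$. For $n\ge2$ we have $z_n=G_nz_{n-1}$, where
$$G_nz=\alpha_nu\oplus(1-\alpha_n)T_nJ_{\lambda_n}\big(\beta_{n-1}z\oplus(1-\beta_{n-1})T_{n-1}z\big).$$
Each $G_n$ is nonexpansive, and $d(G_np,p)\le\alpha_nd(u,p)+d(J_{\lambda_n}p,p)\to0$.

Fix $\varepsilon>0$. We claim that there are $c>0$ and $N$ such that
$$d(G_nz,p)\le\varepsilon-c\alpha_n\qquad\text{whenever } n\ge N\text{ and }d(z,p)=\varepsilon.\tag{3.2}$$

Suppose not. Then for all large $j$ there are $n\ge j$ and $z$ with $d(z,p)=\varepsilon$ and
$$d(G_nz,p)^2\ge\varepsilon^2-2\varepsilon\alpha_n/j .$$
Put $x=\beta_{n-1}z\oplus(1-\beta_{n-1})T_{n-1}z$ and $y=J_{\lambda_n}x$. Here $n,z,x,y$ depend on $j$, and limits are taken as $j\to\infty$. By (2.1) and Lemma 2.2,
$$\begin{aligned}
d(x,p)^2&\le\varepsilon^2-b^2d(z,T_{n-1}z)^2,\\
d(y,p)^2&\le d(x,p)^2-d(x,y)^2-2\lambda_n(f(y)-f(p)),\\
d(G_nz,p)^2&\le\alpha_nd(u,p)^2+(1-\alpha_n)d(y,p)^2-\alpha_n(1-\alpha_n)d(u,T_ny)^2 .
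\end{aligned}$$
Combining the four inequalities gives
$$\begin{aligned}
&b^2d(z,T_{n-1}z)^2+d(x,y)^2+2\lambda_n(f(y)-f(p))\\
&\qquad\le\frac{\alpha_n}{1-\alpha_n}\Big[d(u,p)^2-\varepsilon^2-(1-\alpha_n)d(u,T_ny)^2+\frac{2\varepsilon}j\Big].
\end{aligned}\tag{3.3}$$

Since $d(y,p)\le\varepsilon+d(J_{\lambda_n}p,p)$, the points $y$ are bounded, and so $f(y)$ is bounded below. Thus (3.3) and (A3) yield
$$d(z,T_{n-1}z)\to0,\qquad d(x,y)\to0,\qquad\limsup f(y)\le f(p).$$
In particular, $d(y,z)\to0$ and $d(y,p)\to\varepsilon$. As $T_n\to T$ uniformly on bounded sets, we also have $d(y,Ty)\to0$ and $d(y,T_ny)\to0$.

Pass to a subsequence along which $y$ Δ-converges to some $q$. Then $q\in F(T)=F$, so
$$f(p)\le f(q)\le\liminf f(y)\le\limsup f(y)\le f(p).$$
Hence $q\in S$ and $f(y)\to f(p)$. There are two cases.

If $p$ is nonminimal, then $q=p$, since otherwise $[p,q]$ would be a flat segment. The Kadec property gives $y\to p$, which contradicts $d(y,p)\to\varepsilon$.

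If $f(p)=\inf_Cf$, the left side of (3.3) is nonnegative. Then
$$d(u,q)^2\le\limsup d(u,y)^2\le d(u,p)^2-\varepsilon^2,$$
which contradicts $p=P_Su$. This proves (3.2).

Put $a_n=d(z_n,p)$. If $n\ge N$ and $a_{n-1}\ge\varepsilon$, apply (3.2) to the point $z\in[p,z_{n-1}]$ at distance $\varepsilon$ from $p$. We get
$$a_n\le d(z_{n-1},z)+d(G_nz,p)\le a_{n-1}-c\alpha_n .$$
By (A1), it follows that $a_n<\varepsilon$ for infinitely many $n$. For all large $n$ we also have $a_n\le a_{n-1}+d(G_np,p)\le a_{n-1}+\varepsilon$. Together these estimates give $a_n\le2\varepsilon$ eventually. Thus $z_n\to p$, and $d(x_{n+1},p)\le d(z_n,p)\to0$. □

**Theorem 3.3.** *Let $C$ be a locally compact complete CAT(0) space or a nonempty closed convex subset of a Hilbert space. For a locally Lipschitz convex function $f:C\to\mathbb R$, the following are equivalent:*

(a) *some method is successful;*

(b) *algorithm (1.1) with (A1)–(A3) is successful;*

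(c) *$f$ has no flat segment and has the Kadec property.*

*In the locally compact case, the Kadec property always holds.*

*Proof.* Theorem 3.2 gives (c)⇒(b), and (b)⇒(a) is clear. Assume (a). Then $f$ is stable by Theorem 3.1. A flat segment $[p,w]$ would violate stability with $K_n=[p,w]$ and $w_n=w$.

In the locally compact case, Δ-convergent sequences converge. In the Hilbert case, let $y_n$ converge weakly to a nonminimal point $p$, with $f(y_n)\to f(p)$. The closed convex hulls $K_n$ of $\{y_i:i\ge n\}$ have intersection $\{p\}$, so stability gives $y_n\to p$. □

Negative curvature forces both hypotheses of Theorem 3.2 on every locally Lipschitz convex function.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a complete CAT($\kappa$) space with $\kappa<0$, and let $f:C\to\mathbb R$ be convex and locally Lipschitz. Then $f$ has no flat segment and has the Kadec property. Consequently, for every admissible family, the sequence (1.1) with (A1)–(A3) converges strongly to $P_Su$.*

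*Proof.* The two properties are unchanged by rescaling the metric, so let $\kappa=-1$. Let $p$ be nonminimal, and normalize $f(p)=0$. Take any $\delta>0$ such that $f$ is $L$-Lipschitz on $B(p,\delta)$. Choose $v_0\in B(p,\delta)$ with $f(v_0)=-h<0$. We first find $e_0>0$ such that
$$\max_{[p,w]}|f|\ge e_0\qquad\text{for all }w\in C\text{ with }d(p,w)=\delta.\tag{3.4}$$

Let $\sigma=[p,w]$ and $e=\max_\sigma|f|$. Define $v_{k+1}$ to be the midpoint of
$$v_k'=\tfrac18v_k\oplus\tfrac78p\qquad\text{and}\qquad v_k''=\tfrac18v_k\oplus\tfrac78w .$$
All these points lie in $B(p,\delta)$. Convexity gives $f(v_{k+1})\le\frac18f(v_k)+\frac78e$, and hence
$$f(v_k)\le-8^{-k}h+e.\tag{3.5}$$

The points $v_k'$ and $v_k''$ are within $r=d(v_k,\sigma)/8\le\delta/8$ of $\sigma$. Since $d(v_k',p)\le\delta/8$ and $d(v_k'',w)\le\delta/4$, we have $d(v_k',v_k'')\ge\delta/2\ge4r$. Lemma 2.6 yields
$$\sinh d(v_{k+1},\sigma)\le\frac{\sinh r}{\cosh(\delta/4)}\le\frac{\sinh d(v_k,\sigma)}{8\cosh(\delta/4)} .$$
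So the distance to $\sigma$ decays strictly faster than $8^{-k}$. By the Lipschitz condition,
$$f(v_k)\ge-e-L\,d(v_k,\sigma)\ge-e-\frac{L\sinh\delta}{8^k\cosh^k(\delta/4)} .$$
Comparing with (3.5), we obtain
$$2e\ge8^{-k}\Big(h-\frac{L\sinh\delta}{\cosh^k(\delta/4)}\Big).$$
For a large $k$ that does not depend on $w$, the right side is positive. This proves (3.4). As $\delta$ can be arbitrarily small, no flat segment starts at $p$.

Now let $\{y_n\}$ Δ-converge to $p$ with $f(y_n)\to0$, and suppose that $y_n\not\to p$. Passing to a subsequence, we may assume $d(y_n,p)\ge\delta$ for some $\delta$ as above. By (3.4), there are $q_n\in[p,y_n]$ with $|f(q_n)|\ge e_0$. Since $f(q_n)\le\max\{0,f(y_n)\}$, we have $f(q_n)\le-e_0$ for large $n$.

Pass to a further subsequence such that $\{q_n\}$ Δ-converges to some $q$, $d(q_n,p)\to s$ and $d(y_n,p)\to R$. Then $f(q)\le-e_0$, and
$$\limsup_nd(y_n,q)\le(R-s)+\limsup_nd(q_n,q)\le(R-s)+s=R .$$
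Lemma 2.1(iv), applied to $\{y_n\}$, now forces $q=p$. This contradicts $f(q)<0$. So $f$ has the Kadec property, and Theorem 3.2 applies. □

For manifolds, the obstruction can be identified exactly.

**Theorem 3.5.** *Let $C=M$ be a smooth finite-dimensional Hadamard manifold. The following are equivalent:*

(a) *for every locally Lipschitz convex $f:M\to\mathbb R$, some method is successful;*

(b) *for every such $f$, algorithm (1.1) with (A1)–(A3) is successful;*

(c) *no nondegenerate geodesic segment carries a nonzero parallel Jacobi field orthogonal to it.*

*If (c) fails, then (a) fails for a globally Lipschitz convex function.*

*Proof.* By Theorem 3.3, it suffices to obtain such a field from a flat segment, and a Lipschitz convex function with a flat segment from such a field.

*Step 1: from a flat segment to a field.* Let $\gamma:[0,\ell]\to M$ parametrize a flat segment of $f$ by arc length, with $f\circ\gamma=0$. The one-sided directional derivative $f'(x;\xi)$ exists by convexity. Since $f$ is locally Lipschitz, it is continuous in $\xi$ and can be computed along any smooth curve with initial velocity $\xi$.

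A Jacobi field $Y$ along $\gamma$ comes from a variation through geodesics $\gamma_t$. Therefore
$$h_Y(s):=f'(\gamma(s);Y(s))=\lim_{t\downarrow0}\frac{f(\gamma_t(s))}t$$
is convex in $s$. By nonpositive curvature, $|Y|$ is also convex, and $Y$ can be prescribed freely at two points. Put
$$a(s)=\max_{|\xi|=1}\big(-f'(\gamma(s);\xi)\big).$$
This is positive because $\gamma(s)$ is nonminimal, and $h_Y\ge-a|Y|$.

Let $s_0\ne s$ be interior parameters. Write $s=\theta s_0+(1-\theta)s_*$ with $s_*\in\{0,\ell\}$ and $0<\theta<1$. Choose $Y$ so that $Y(s_*)=0$ and $Y(s_0)$ is a unit vector attaining $a(s_0)$. Then
$$-\theta a(s)\le-a(s)|Y(s)|\le h_Y(s)\le-\theta a(s_0).$$
Thus $a(s)\ge a(s_0)$. By symmetry, $a$ is constant on $(0,\ell)$.

Next take interior parameters $s_1<s_2$, and choose $Y$ so that each $Y(s_i)$ is a unit vector attaining $a$. On $[s_1,s_2]$ we have $|Y|\le1$ and $-a|Y|\le h_Y\le-a$. Hence $|Y|\equiv1$ there, and
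$$0=\tfrac12(|Y|^2)''=|Y'|^2-\langle R(Y,\gamma')\gamma',Y\rangle\ge|Y'|^2 .$$
So $Y$ is parallel on $[s_1,s_2]$. It is not tangent to $\gamma$, because $h_Y\neq0$. Its normal component is the required field.

*Step 2: from a field to a flat segment.* Let $V$ be a unit normal parallel Jacobi field along a unit speed geodesic $\gamma$, defined near $s=0$. Then $R(V,\gamma')\gamma'=0$. Take Fermi coordinates $(s,y)$ along $\gamma$, with respect to a parallel orthonormal normal frame $E_1=V,E_2,\dots$.

All Christoffel symbols vanish on $\{y=0\}$, so they are $O(|y|)$. On that axis, the coordinate formula for the curvature tensor reduces to
$$\partial_{y_i}\Gamma^1_{ss}=\langle R(E_i,\gamma')\gamma',V\rangle=\langle R(V,\gamma')\gamma',E_i\rangle=0 .$$
Hence $\Gamma^1_{ss}=O(|y|^2)$.

For $N\ge1$, put
$$\varphi=y_1+\psi,\qquad\psi=(1+Ns^2)|y|^2 .$$
We work in a fixed small coordinate neighborhood and restrict to $N|s|\le1$. There the first partial derivatives of $\psi$ are $O(|y|)$, uniformly in $N$. The second coordinate derivative of $\varphi$ in a direction $\xi=(\tau,\eta)$ is
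$$2N|y|^2\tau^2+8Ns\,\tau\langle y,\eta\rangle+2(1+Ns^2)|\eta|^2 .$$
Subtracting the terms $\Gamma^k_{ij}\xi^i\xi^j\partial_k\varphi$, we obtain
$$\operatorname{Hess}\varphi(\xi,\xi)\ge(2N-c)|y|^2\tau^2-c|y||\tau||\eta|+(2-c|y|)|\eta|^2,$$
with $c$ independent of $N$. Choose $N$ with $2N-c\ge c^2/4$. The right side is then nonnegative wherever $c|y|\le1$.

So $\varphi$ is convex and Lipschitz on a small ball about $\gamma(0)$. It vanishes along $\gamma$, and it is negative at $\exp_{\gamma(0)}(-tV)$ for small $t>0$. Its extension from Lemma 2.5 has a flat segment. □

*Remark 3.6.* (i) When $\Omega\ne\emptyset$ we have $S=\Omega$, so the limit in Theorem 3.2 is the limit in [16, Theorem 3.1]. In that case the proof uses neither the Kadec property nor the absence of flat segments.

(ii) The closest geometric work known to us is that of Lytchak and Petrunin [13], who use Jacobi fields to restrict the geodesics that can lie in the boundary of a convex set. Theorem 3.5 concerns level sets of locally Lipschitz convex functions, and its condition is both necessary and sufficient.

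(iii) Our lower bounds use infinitely many mappings, as the setting of [16] allows. By (2.2), they persist however fast these mappings converge. We make no claim about methods that evaluate the limit $T$ exactly.

(iv) We do not know whether (1.1) is successful for every stable locally Lipschitz convex function outside the spaces covered by Theorems 3.3 and 3.4.

## 4. Applications and Examples

We first go through the standard examples of CAT(0) spaces listed in [16]. Hadamard manifolds are covered by Theorem 3.5.

*Example 4.1.* Hyperbolic spaces, the Hilbert ball and complete $\mathbb R$-trees are CAT($\kappa$) for some $\kappa<0$. By Theorem 3.4, in these spaces $\Omega\ne\emptyset$ can be weakened to (1.2) for every locally Lipschitz convex $f$.

Suppose instead that $C$ contains a convex subset isometric to a nondegenerate solid Euclidean triangle. A nonconstant affine function on the triangle has a flat segment, and so does its extension from Lemma 2.5. The extension is not stable, so by Theorem 3.1 no method is successful for it. This covers all closed convex sets of dimension at least two in Euclidean or Hilbert spaces. It also covers all products of two complete CAT(0) spaces with more than one point each.

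*Example 4.2.* Failure does not require a flat piece of the space. Let $\chi:\mathbb R\to[0,1]$ be smooth and equal to $1$ exactly on $[-1,1]$. Give $\mathbb R^2$ the metric
$$dt^2+G(s,t)^2ds^2,\qquad G(s,t)=\cosh t-\tfrac12\chi(s)t^2 .$$
It is complete because $G\ge1$. Its curvature is
$$-\frac{G_{tt}}G=-\frac{\cosh t-\chi(s)}G,$$
which is negative except on the geodesic segment $\{t=0,\ |s|\le1\}$. Along that segment, $\partial_t$ is a parallel Jacobi field. By Theorem 3.5, some Lipschitz convex function on this surface defeats every method.

*Example 4.3.* For every $\nu\in(0,1)$ there are a compact convex set $C\subset\mathbb H^2$ and a convex $\nu$-Hölder function on $C$ for which no method is successful. Thus the Lipschitz hypothesis of Theorem 3.4 is sharp in the Hölder scale.

Write the points of the hyperboloid as $(\cosh t\cosh s,\ \cosh t\sinh s,\ \sinh t)$, so that the metric is $dt^2+\cosh^2t\,ds^2$. For small $\delta>0$, put
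$$C=\{|s|\le\delta,\ 0\le\tanh t\le\delta\cosh s\},\qquad f(s,t)=-t^\nu(1-s^2),$$
$$D_j=\{(s,t)\in C:\ \tanh t\le4^{-j}\delta\,e^{(-1)^js}\}.$$
These sets are defined by homogeneous linear inequalities in the ambient coordinates, so they are convex. The $D_j$ decrease if $e^{2\delta}\le4$.

For $t>0$, the Hessian of $f$ has the entries
$$\begin{aligned}
H_{ss}&=t^\nu\Big(2-\nu(1-s^2)\frac{\sinh2t}{2t}\Big),\\
H_{st}&=2s\,t^{\nu-1}(\nu-t\tanh t),\\
H_{tt}&=\nu(1-\nu)(1-s^2)\,t^{\nu-2}.
\end{aligned}$$
Multiply this matrix on both sides by $\operatorname{diag}(t^{-\nu/2},t^{1-\nu/2})$. The result tends to $\operatorname{diag}(2-\nu,\ \nu(1-\nu))$ as $(s,t)\to(0,0)$. So for small $\delta$, the function $f$ is convex on $C\cap\{t>0\}$, and by continuity on $C$.

A minimizer of $f$ on $D_j$ lies on the upper edge $t(s)=\operatorname{artanh}(4^{-j}\delta e^{(-1)^js})$. Since $\operatorname{artanh}x\le x/(1-x^2)$ on $[0,1)$, we have $(-1)^j(\log t(s))'\ge1$. Therefore, for small $\delta$,
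$$(-1)^j\frac{d}{ds}\log\big(-f(s,t(s))\big)\ge\nu-\frac{2\delta}{1-\delta^2}>0 .$$
The minimizer thus has $s=(-1)^j\delta$. As the coordinate $s$ is $1$-Lipschitz, consecutive minimizers are at least $2\delta$ apart, and Lemma 2.7 applies.

### 4.1. Linear Inverse Problems

Consistent systems $Ax=b$ are treated in [16, Section 4.1]. We now ask for a least squares solution in $F$, without assuming that $F$ contains an exact solution. The answer is reminiscent of Bakushinskii's theorem [6] that ill-posed linear problems cannot be regularized without knowledge of the noise level. Here, however, $A$ and $b$ are known exactly.

**Theorem 4.4.** *Let $A\neq0$ be a bounded linear operator on a real Hilbert space $H$, let $b\in H$, and put $C=H$ and $f(x)=\frac12\|Ax-b\|^2$. A successful method exists if and only if $\inf_{\|x\|=1}\|Ax\|>0$. In that case, algorithm (1.1) with (A1)–(A3) is successful.*

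*Proof.* We check condition (c) of Theorem 3.3. If $\|Ax\|\ge c\|x\|$ with $c>0$, then
$$f(y)-f(p)-\langle\nabla f(p),y-p\rangle=\tfrac12\|A(y-p)\|^2\ge\tfrac{c^2}2\|y-p\|^2 .$$
This excludes flat segments and gives the Kadec property.

Otherwise there are unit vectors $e_n$ with $Ae_n\to0$. We may assume that they converge weakly to some $e$, and then $Ae=0$. Since $A\ne0$, there is a nonminimal point $p$. If $e\ne0$, then $[p,p+e]$ is a flat segment. If $e=0$, the sequence $\{p+e_n\}$ violates the Kadec property. □
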